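# Approximating $\mathcal H_\infty$ Energy Functions of Polynomial Control-Affine Systems Without Exponential Cost in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corbin and Kramer compute the degree-$d$ Taylor polynomials of the $\mathcal H_\infty$ energy functions of an $n$-dimensional polynomial control-affine system in $O(dn^{d+1})$ operations. We remove the exponential dependence on $d$, at the price of an arbitrarily small error $\varepsilon$. Assume that the associated Riccati equation has a stabilizing solution, and let $\theta$ be the half-angle of a sector on which the linearized closed-loop flow decays. We construct an arithmetic program that evaluates the Taylor polynomial and its gradient to accuracy $\varepsilon$ on any prescribed ball. Its length is linear in $1/\theta$ and polynomial in $n$, $d$, $\log(1/\varepsilon)$ and the size of the model. The radius of the ball and the magnitudes of the data enter only through logarithms. Two lower bounds accompany the construction: accurately computing a single entry of a coefficient tensor is #P-hard, and the exponent of $1/\theta$ cannot be lowered in the bit model unless the Strong Exponential Time Hypothesis fails.

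## I. Introduction

Balanced truncation reduces a control system by discarding states that are hard to reach and hard to observe. Scherpen extended it to nonlinear systems [1], [2], where the Gramians give way to two *energy functions*. These solve Hamilton–Jacobi–Bellman (HJB) equations in as many variables as the system has states. They are therefore hardest to compute for the models most in need of reduction.

The standard local approach is the power-series method of Al'brekht [3] and Lukes [4]. Kramer, Gugercin, Borggaard and Balicki [5] developed a Kronecker-product version for quadratic drift. Corbin and Kramer [6] treated general polynomial drift, input and output maps. Their main theorems give a linear system with $n^k$ unknowns for the $k$th Taylor coefficient, and they reach degree $d$ in $O(dn^{d+1})$ operations. These coefficients are the starting point of the reduction method in [7].

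This exponential growth has persisted. The recent regulator algorithm [8] needs $O(n^{d+1})$ operations and $O(n^d)$ memory at full order, and reaches larger models by computing the higher-order terms in a reduced space. Grasedyck's quadrature for Kronecker sums [9] was applied to bilinear control in [10], with cost still exponential in the degree. Balicki and Gugercin [11] used it to obtain low-rank energy functions with error bounds, for linear dynamics with polynomial outputs.

A second line of work uses trajectories. Sakamoto and van der Schaft [12] iterate the Lyapunov–Perron integral equation for the stable manifold of the Hamiltonian system; see also [13]. Jajarmi et al. [14] expand optimal trajectories in a series whose terms solve linear boundary value problems. In another setting, Alger, Chen and Ghattas [15] apply high-order derivative tensors to vectors through sequences of linear solves. We borrow these ideas, together with geometric time meshes [16] and exponential integration [17]. The new element is a discretization with an error bound for all Taylor degrees at once, and the complexity bound that follows. We know of no earlier bound for general polynomial control-affine systems that is jointly polynomial in $n$, $d$ and $\log(1/\varepsilon)$, even for fixed $\theta$.

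Under the assumption of a stabilizing Riccati solution, we make three contributions.

1. A single set of $O(r^2/\theta)$ time nodes reproduces every Taylor term to within $2^{-r}$ times its a priori bound (Theorem 1). This gives the complexity stated in the abstract (Theorem 2).
2. A reweighting of the computed terms approximates the energy function on any compact star-shaped set near which it is analytic, even where its Taylor series diverges. The degree needed is logarithmic in $1/\varepsilon$, but exponential in the inverse width of the domain of analyticity (Corollary 2).
3. The linear dependence on $1/\theta$ is conditionally optimal, and individual tensor entries are #P-hard to compute (Theorem 3).

Our output is a program for values and gradients, whereas [6] returns arrays with $n^k$ entries. Some such change is unavoidable, since the arrays have exponential size. The results are theoretical, and no numerical experiments are reported.

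Section II fixes notation. Section III contains the algorithm and its analysis, and Section IV works through two examples. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation and Standard Tools

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^n$ and the induced matrix norm. Transposes do not conjugate. The $k$-fold Kronecker power is $x^{\otimes k}$, and $[s^k]\phi$ is the coefficient of $s^k$ in a power series $\phi$. A *program* is a fixed sequence of additions, subtractions and multiplications acting on inputs and stored constants.

We use two classical facts.

- **Gradients** [18]. If a program of length $L$ evaluates a polynomial, then a program of length $O(L)$ evaluates its gradient.
- **Chebyshev coefficients** [19, Thm. 8.1]. If $u$ is holomorphic and bounded by $U$ inside the ellipse with foci $\pm1$ and semiaxes $5/4$ and $3/4$, then its $l$th Chebyshev coefficient is at most $2U2^{-l}$. By duality this holds for vector-valued $u$ in any norm.

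### B. Energy Functions and Their Taylor Terms

Consider the real system $\dot x=f(x)+g(x)u$, $y=h(x)$, with $x\in\mathbb R^n$ and

$$
f=Ax+\sum_{j=2}^{\ell}F_jx^{\otimes j},\qquad g=B+\sum_{j=1}^{\ell}G_j(x^{\otimes j}\otimes I),\qquad h=Cx+\sum_{j=2}^{\ell}H_jx^{\otimes j}.
$$

Let $\eta=1-\gamma^{-2}$, where $\gamma$ is the $\mathcal H_\infty$ gain parameter. We also allow the open-loop case $\eta=0$. Both energy functions of [2], [6] solve $\mathcal H(x,\nabla\mathcal E(x))=0$, where

$$
\mathcal H(x,p)=\sigma\,p^\top f(x)-\frac\alpha2\,p^\top g(x)g(x)^\top p+\frac\beta2\,h(x)^\top h(x). \tag{1}
$$

The past energy has $(\sigma,\alpha,\beta)=(-1,1,\eta)$, and the future energy has $(\sigma,\alpha,\beta)=(1,\eta,1)$. We treat them together.

Let $L$ be the length of a program for $\mathcal H$. If the system matrices have $\mathrm{nnz}$ nonzero entries in total, we may take $L=O(n+\ell\cdot\mathrm{nnz})$.

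**Assumption 1.** The Riccati equation

$$
\sigma(A^\top P+PA)-\alpha PBB^\top P+\beta C^\top C=0 \tag{2}
$$

has a real symmetric solution $P$ for which $A_c=\sigma A-\alpha BB^\top P$ is Hurwitz.

This is the linearized form of the stability condition that selects the energy function. It also underlies the solvability of the coefficient equations in [6].

Put $E_2(x)=\frac12x^\top Px$. For $k\ge3$, the degree-$k$ part of the HJB equation prescribes $\nabla E_k(x)^\top A_cx$ in terms of $E_2,\dots,E_{k-1}$. The eigenvalues of this operator on homogeneous polynomials are sums of $k$ eigenvalues of $A_c$, so they are nonzero. Hence there are unique homogeneous polynomials $E_k$ with

$$
\mathcal H\big(x,\nabla(E_2+\dots+E_d)(x)\big)=O(\|x\|^{d+1})\qquad\text{for every }d\ge2. \tag{3}
$$

Write $E_k(x)=\frac12w_k^\top x^{\otimes k}$ with $w_k$ symmetric. These are the coefficients computed in [6, Thms. 1 and 2], where those of the past energy are called $v_k$.

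## III. Computing $\mathcal H_\infty$ Energy Functions Without Coefficient Tensors

We first introduce the constants that govern the analysis. Choose $M\ge1$, $\lambda>0$ and $0<\theta\le1$ such that

$$
\|e^{tA_c}\|\le Me^{-\lambda|t|}\qquad\text{on }\Sigma=\{t\in\mathbb C:|\arg t|\le\theta\}\cup\{0\}. \tag{4}
$$

The same bound then holds for $A_c^\top$.

Such constants always exist. If $A_c^\top X+XA_c=-I$, then $\|e^{tA_c}\|\le Me^{-\lambda_0t}$ for real $t\ge0$, with $M=\sqrt{\operatorname{cond}X}$ and $\lambda_0=1/(2\|X\|)$. Consequently

$$
\|e^{tA_c}\|\le Me^{-\lambda_0\operatorname{Re}t+\|A_c\||\operatorname{Im}t|}\qquad(\operatorname{Re}t\ge0),
$$

and (4) holds with $\lambda=\lambda_0/2$ and $\theta=\lambda_0/(4\|A_c\|)$. Much better angles are often available. For symmetric $A_c$ one can take $M=\theta=1$, however large $\|A_c\|$ is.

Substituting $p=Px+q$ in (1) and using (2) gives

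$$
K(x,q):=\mathcal H(x,Px+q)=q^\top A_cx-\frac\alpha2q^\top BB^\top q+R(x,q),
$$

where the polynomial $R$ has only terms of degree at least three. For $z=(x,q)\in\mathbb C^{2n}$, define

$$
\mathcal N(z)=\big(-\alpha BB^\top q+\nabla_qR(z),\ \nabla_xR(z)\big),\qquad \|z\|_\nu=\max\{\|x\|,\nu\|q\|\}.
$$

Choose $\nu,\rho>0$ such that, in the induced norm,

$$
\|D\mathcal N(z)\|_\nu\le\frac{\lambda}{16M}\qquad\text{whenever }\|z\|_\nu\le2M\rho. \tag{5}
$$

Here is an explicit choice. With $\nu=\max\{1,32M|\alpha|\|B\|^2/\lambda\}$, the linear part of $\mathcal N$ has norm at most $\lambda/(32M)$. Let $|R|_1$ be the sum of the absolute values of the coefficients of $R$, and put $c_R=1+(2\ell+2)^2\nu|R|_1$. Differentiating monomial by monomial shows that the rest of $D\mathcal N(z)$ has norm at most $c_R\|z\|_\nu$ on the unit ball. So (5) holds with

$$
2M\rho=\min\{1,\lambda/(32Mc_R)\}.
$$

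In particular, $\log(1/\rho)$ grows only logarithmically with the number and magnitude of the coefficients.

Next we discretize time. For an integer $r\ge1$, set

$$
J=\left\lceil\frac{r+\log_2(2r)}{\theta}\right\rceil,\qquad t_j=\frac{2^{-r}}{\lambda}(1+\theta)^j\quad(0\le j\le J).
$$

Since $(1+\theta)^{1/\theta}\ge2$, we have $\lambda t_J\ge2r$. Parametrize $[t_{j-1},t_j]$ by

$$
t=\tfrac12(t_{j-1}+t_j)+\tfrac12(t_j-t_{j-1})\cos\varphi,
$$

and place nodes $\tau_i$ at $\varphi_i=(2i-1)\pi/(4r)$ for $1\le i\le2r$. In all there are $N=2rJ=O(r^2/\theta)$ nodes.

For a function $u$ on $[0,\infty)$, define $\Pi u$ on $[t_{j-1},t_j)$ as the discrete de la Vallée Poussin mean

$$
(\Pi u)(t)=\frac{c_0}2+\sum_{l=1}^{2r-1}\min\Big\{1,2-\frac lr\Big\}c_l\cos l\varphi,\qquad c_l=\frac1r\sum_{i=1}^{2r}u(\tau_i)\cos l\varphi_i. \tag{6}
$$

Set $\Pi u=0$ outside $[t_0,t_J)$. Thus $\Pi u$ is piecewise polynomial in $t$, of degree less than $2r$, and depends only on the values of $u$ at the nodes.

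### A. Main Results: One Discretization for All Degrees

Given a state $\xi$, define $z_k=(x_k,q_k)$ recursively. Start from $x_1(t)=e^{tA_c}\xi$ and $q_1=0$. For $k\ge2$, put $z_{<k}=\sum_{i=1}^{k-1}s^iz_i$ and

$$
\begin{aligned}
a_k&=[s^k]\,\nabla_qR(z_{<k}),\qquad b_k=[s^k]\,\nabla_xR(z_{<k}),\\
q_k(t)&=\int_t^\infty e^{(\tau-t)A_c^\top}(\Pi b_k)(\tau)\,d\tau,\\
x_k(t)&=\int_0^te^{(t-\tau)A_c}\,\Pi\big(a_k-\alpha BB^\top q_k\big)(\tau)\,d\tau.
\end{aligned} \tag{7}
$$

Each $z_k(t)$ is a homogeneous polynomial of degree $k$ in $\xi$. Our approximations are

$$
\widehat E_2=E_2,\qquad \widehat E_k(\xi)=\frac1k\,\xi^\top q_{k-1}(0)\quad(k\ge3). \tag{8}
$$

**Theorem 1 (Accuracy of all Taylor terms).** *Let Assumption 1 hold, let the constants satisfy (4) and (5), and put $C_0=2M\rho/\nu$. For all $r\ge1$, $k\ge3$ and $\xi\in\mathbb C^n$,*

$$
\|\nabla E_k(\xi)\|\le C_0\Big(\frac{\|\xi\|}\rho\Big)^{k-1},\qquad
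\|\nabla E_k(\xi)-q_{k-1}(0)\|\le2^{-r}C_0\Big(\frac{\|\xi\|}\rho\Big)^{k-1}, \tag{9}
$$

*and*

$$
|E_k(\xi)-\widehat E_k(\xi)|\le2^{-r}\,\frac{C_0\rho}k\Big(\frac{\|\xi\|}\rho\Big)^{k}. \tag{10}
$$

**Theorem 2 (Cost of the degree-$d$ approximation).** *Under the same hypotheses, let $d\ge3$, $\chi>0$ and $0<\varepsilon<1$. Put $C_1=\max\{1,C_0,C_0\rho\}$ and*

$$
r=\Big\lceil\log_2\frac{dC_1}{\varepsilon}+d\log_2\max\Big\{1,\frac\chi\rho\Big\}\Big\rceil. \tag{11}
$$

*There is a program of length*

$$
O\big(\theta^{-1}r^2d\,(dL+n^2+rn)\big) \tag{12}
$$

*that takes $\xi$ as input and returns $E_2(\xi)$, $P\xi$, and the quantities $\widehat E_k(\xi)$ and $q_{k-1}(0)$ for $3\le k\le d$. Whenever $\|\xi\|\le\chi$,*

$$
\sum_{k=3}^d|E_k(\xi)-\widehat E_k(\xi)|\le\varepsilon,\qquad \sum_{k=3}^d\|\nabla E_k(\xi)-q_{k-1}(0)\|\le\varepsilon. \tag{13}
$$

*Apart from a constant number of matrix products, the matrix computations needed to set up the program are one Riccati solve, one inversion, and $O(r^2/\theta)$ exponentials, all of size $n\times n$.*

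Neither $\xi$ nor the nonlinearity needs to be small. The radius $\rho$ affects the cost only through its logarithm.

The proof of Theorem 1 uses four lemmas. Write $S\xi=(e^{tA_c}\xi,0)$ and

$$
\mathcal G(u,v)(t)=\Big(\int_0^te^{(t-\tau)A_c}u(\tau)\,d\tau,\ \int_0^\infty e^{\tau A_c^\top}v(t+\tau)\,d\tau\Big).
$$

For complex $t$, the first integral runs along the segment from $0$ to $t$. The first lemma solves the Lyapunov–Perron equation on the whole sector.

**Lemma 1.** *For complex $\|\xi\|\le\rho$, the equation $z=S\xi+\mathcal G\mathcal N(z)$ has a solution $z^*=(x^*,q^*)$ that is continuous on $\Sigma$, holomorphic in its interior, and satisfies*

$$
\|z^*(t)\|_\nu\le2M\|\xi\|e^{-\lambda|t|/2}.
$$

*The map $\xi\mapsto q^*(0;\xi)$ is continuous for $\|\xi\|\le\rho$ and holomorphic for $\|\xi\|<\rho$.*

*Proof.* Let $\mathcal X$ be the Banach space of functions continuous on $\Sigma$ and holomorphic in its interior, with finite norm $\sup_t e^{\lambda|t|/2}\|z(t)\|_\nu$.

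The first component of $\mathcal G(u,v)$ equals $t\int_0^1e^{(1-s)tA_c}u(st)\,ds$. In the second, $t+\tau\in\Sigma$ and $|t+\tau|\ge|t|$. Both components therefore inherit continuity and holomorphy. By (4), their weighted norms are at most $2M/\lambda$ and $M/\lambda$ times those of $u$ and $v$. Thus $\|\mathcal G\|_{\mathcal X\to\mathcal X}\le2M/\lambda$.

By (5), the map $z\mapsto S\xi+\mathcal G\mathcal N(z)$ has Lipschitz constant $1/8$ on the ball of radius $2M\rho$ in $\mathcal X$. It preserves this ball, because $\mathcal N(0)=0$ and $\|S\xi\|_{\mathcal X}\le M\|\xi\|$. Its fixed point has norm at most $\frac87M\|\xi\|$. The iterates starting from zero are polynomials in $\xi$ and converge uniformly for $\|\xi\|\le\rho$, which proves the last assertion. ∎

**Lemma 2.** *The Taylor series of $q^*(0;\xi)$ at $\xi=0$ is $\sum_{k\ge3}\nabla E_k(\xi)$.*

*Proof.* Fix $d$ and let $\phi=\nabla(E_3+\dots+E_d)$. By (3), the polynomial $K(x,\phi(x))$ has no terms of degree at most $d$. Since $D\phi$ is symmetric, differentiating gives

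$$
\nabla_xK(x,\phi(x))+D\phi(x)\nabla_qK(x,\phi(x))=O(\|x\|^d). \tag{14}
$$

For real $t\ge0$, the solution of Lemma 1 satisfies $\dot x^*=\nabla_qK$, $\dot q^*=-\nabla_xK$ and $x^*(0)=\xi$. Put $e=q^*-\phi(x^*)$. Using (14), with $\phi$ evaluated at $x^*$, we obtain

$$
\dot e=-\big[\nabla_xK(x^*,q^*)-\nabla_xK(x^*,\phi)\big]-D\phi\,\big[\nabla_qK(x^*,q^*)-\nabla_qK(x^*,\phi)\big]+O(\|\xi\|^d).
$$

The first bracket is $A_c^\top e+O(\|\xi\|\|e\|)$, the second is $O(\|e\|)$, and $D\phi(x^*)=O(\|\xi\|)$. Hence

$$
\dot e=-A_c^\top e+v,\qquad \|v\|\le c\big(\|\xi\|\|e\|+\|\xi\|^d\big),
$$

with $c$ independent of $t$ and $\xi$. Because $e$ is bounded and $A_c$ is Hurwitz,

$$
e(t)=-\int_t^\infty \exp\big((\tau-t)A_c^\top\big)v(\tau)\,d\tau.
$$

Therefore $\sup\|e\|\le(cM/\lambda)(\|\xi\|\sup\|e\|+\|\xi\|^d)$. For small $\xi$ this yields $q^*(0;\xi)-\phi(\xi)=O(\|\xi\|^d)$. Since $d$ is arbitrary, the lemma follows. ∎

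**Lemma 3.** *For every bounded $u$, $\sup\|\Pi u\|_\nu\le3\sup\|u\|_\nu$. If $u$ is holomorphic and bounded by $U$ in the interior of $\Sigma$, then $\|u-\Pi u\|_\nu\le8U2^{-r}$ on $[t_0,t_J)$.*

*Proof.* Work on one interval. The nodes satisfy

$$
\sum_{i=1}^{2r}\cos l\varphi_i=0\qquad(0<l<4r). \tag{15}
$$

Let $\mathcal F_m(\varphi)=1+2\sum_{l=1}^{m-1}(1-l/m)\cos l\varphi\ge0$ be the Fejér kernel, and set

$$
\mathcal S_mu=\frac1{4r}\sum_{i=1}^{2r}\big(\mathcal F_m(\varphi-\varphi_i)+\mathcal F_m(\varphi+\varphi_i)\big)u(\tau_i).
$$

For $m\le2r$, (15) shows that this is a convex combination of the samples. Comparing coefficients with (6) gives $\Pi=2\mathcal S_{2r}-\mathcal S_r$, which proves the first bound. Equation (15) also shows that $\Pi$ reproduces the Chebyshev polynomials of degree at most $r$.

Rescale the ellipse of Section II-A to $[t_{j-1},t_j]$. Its major semiaxis is $\frac58\theta t_{j-1}<t_{j-1}\sin\theta$, so it lies in the interior of $\Sigma$. The degree-$r$ Chebyshev truncation $u_r$ thus satisfies $\|u-u_r\|_\nu\le2U2^{-r}$ on the interval. Now use $u-\Pi u=(I-\Pi)(u-u_r)$. ∎

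**Lemma 4.** *For complex $\|\xi\|\le\rho$, the equation $z=S\xi+\mathcal G\Pi\mathcal N(z)$ has a continuous solution $\hat z=(\hat x,\hat q)$ on $[0,\infty)$ with $\sup\|\hat z\|_\nu\le2M\rho$. It is continuous in $\xi$ on the closed ball and holomorphic in the open ball. Its homogeneous Taylor terms in $\xi$ are the functions $z_k$ of (7).*

*Proof.* By (4), $\mathcal G$ maps bounded piecewise continuous functions on $[0,\infty)$ to bounded continuous functions, with norm at most $M/\lambda$ in the supremum norm. By (5) and Lemma 3, the right-hand side of the equation has Lipschitz constant $3/16$ on the ball of radius $2M\rho$, and it preserves that ball. Existence and the dependence on $\xi$ follow as in Lemma 1.

Replace $\xi$ by $s\xi$ and compare powers of $s$. The constant term vanishes. Since $\nabla R$ has no constant or linear part, order one gives $q_1=0$ and then $x_1=e^{tA_c}\xi$. For the same reason, $[s^k]\nabla R(\hat z)$ involves only $z_1,\dots,z_{k-1}$. Order $k$ is therefore exactly (7). ∎

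*Proof of Theorem 1.* Let $\|\xi\|\le\rho$ and $u=\mathcal N(z^*)$. By (5) and Lemma 1,

$$
\|u(t)\|_\nu\le Ue^{-\lambda|t|/2}\quad\text{on }\Sigma,\qquad U=\lambda\rho/8.
$$

We bound $\|u-\Pi u\|_\nu$ on three ranges:

- On $[0,t_0)$ it is at most $U$.
- On $[t_0,t_J)$ it is at most $8U2^{-r}$, by Lemma 3.
- On $[t_J,\infty)$ it is at most $Ue^{-r}\le U2^{-r}$, because $\lambda t_J\ge2r$.

Integrating against the kernels of $\mathcal G$ gives

$$
\sup_{t\ge0}\|\mathcal G(u-\Pi u)\|_\nu\le Mt_0U+\frac M\lambda\,8U2^{-r}=\frac98M\rho\,2^{-r}.
$$

Subtracting the two fixed-point equations yields

$$
z^*-\hat z=\mathcal G(u-\Pi u)+\mathcal G\Pi\big(\mathcal N(z^*)-\mathcal N(\hat z)\big).
$$

The last term has norm at most $\frac3{16}\sup\|z^*-\hat z\|_\nu$. Hence

$$
\sup_{t\ge0}\|z^*-\hat z\|_\nu\le\frac{16}{13}\cdot\frac98M\rho\,2^{-r}<2M\rho\,2^{-r}.
$$

Throughout the complex ball $\|\xi\|\le\rho$, we therefore have

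$$
\|q^*(0;\xi)\|\le C_0,\qquad \|q^*(0;\xi)-\hat q(0;\xi)\|\le2^{-r}C_0.
$$

For arbitrary $\xi\ne0$, apply Cauchy's estimate along the disc $\{s\rho\xi/\|\xi\|:|s|\le1\}$. By Lemmas 2 and 4, the terms of degree $k-1$ give (9). Euler's identity $kE_k(\xi)=\xi^\top\nabla E_k(\xi)$ then gives (10). ∎

**Remark 1.** The fixed-point equations serve only in the proof, on a ball that may be very small. The computation is the finite recursion (7), and homogeneity carries the estimate to every $\xi$.

**Algorithm 1 (Taylor approximation of either energy function).**

*Setup.*

1. Solve (2), choose constants satisfying (4) and (5), and choose $r$ by (11).
2. Store $A_c^{-1}$ and $e^{t_0A_c}$. For each node or endpoint $\tau$ of each interval $[t_{j-1},t_j]$, store $e^{(\tau-t_{j-1})A_c}$ and $e^{(t_j-\tau)A_c}$.

*Evaluation at $\xi$.*

3. Compute $z_1$ at the nodes.
4. For $k=2,\dots,d-1$, compute $a_k$ and $b_k$ at the nodes. Obtain $q_k$ by a backward sweep over the intervals, then $x_k$ by a forward sweep.
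5. Return $\sum_{k=2}^d\widehat E_k(\xi)$ and the gradient approximation $P\xi+\sum_{k=2}^{d-1}q_k(0)$.

### B. Computational Complexity Analysis

**Proposition 1.** *Steps 3–5 of Algorithm 1 can be carried out exactly by a program of length $O(Nd(dL+n^2+rn))$.*

*Proof.* We count the nonlinear terms first. With the derivatives of $\mathcal H$ taken at $(x,Px+q)$,

$$
\nabla_qR=\nabla_p\mathcal H-A_cx+\alpha BB^\top q,\qquad
\nabla_xR=\nabla_x\mathcal H+P\nabla_p\mathcal H-A_c^\top q.
$$

So $\nabla R$ has a program with $O(L)$ general operations and $O(n^2)$ linear operations with constant coefficients.

At each node, run this program on power series in $s$, retaining the coefficients of every intermediate variable. This is Taylor-mode automatic differentiation [20]. Given the lower coefficients, order $k$ costs $O(k)$ for a product and $O(1)$ for a linear operation.

At stage $k$ we make two passes. The first sets $z_k=0$ and produces $a_k$ and $b_k$. The second is made once $z_k$ is known, and corrects the order-$k$ coefficients of the intermediate variables. Over all nodes and stages, the cost is $O(N(d^2L+dn^2))$.

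Next consider a forward sweep. On $[t_{j-1},t_j]$ we must solve $\dot x=A_cx+u$, where

$$
u(t)=\sum_{i=0}^{2r-1}u_i(t-t_{j-1})^i.
$$

By (6), the $u_i$ are obtained from the $2r$ vector samples through a stored scalar matrix, at cost $O(r^2n)$. A polynomial solution $\pi(t)=\sum_i\pi_i(t-t_{j-1})^i$ is given by

$$
\pi_{2r}=0,\qquad \pi_i=A_c^{-1}\big((i+1)\pi_{i+1}-u_i\big), \tag{16}
$$

at cost $O(rn^2)$. The required solution is

$$
x(t)=\pi(t)+e^{(t-t_{j-1})A_c}\big(x(t_{j-1})-\pi(t_{j-1})\big).
$$

Evaluating it at the nodes and at $t_j$ costs $O(r^2n+rn^2)$. For $k\ge2$ the sweep starts from $x_k(t_0)=0$. For $k=1$ it starts from $e^{t_0A_c}\xi$ and has no forcing.

The backward sweep is the same computation in reversed time, with $A_c^\top$ in place of $A_c$. It starts from $q_k(t_J)=0$ and ends with $q_k(0)=e^{t_0A_c^\top}q_k(t_0)$.

There are fewer than $2d$ sweeps, each of cost $O(J(r^2n+rn^2))=O(N(rn+n^2))$. Step 5 costs $O(n^2+dn)$. ∎

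*Proof of Theorem 2.* Summing (9) and (10) with the choice (11) gives (13). Proposition 1 and $N=O(r^2/\theta)$ give (12). The setup is steps 1 and 2 of Algorithm 1. ∎

**Remark 2.** As in [6], the operation count refers to exact arithmetic. Formula (16) suffers cancellation on short intervals. A floating-point implementation should instead evaluate the integrals with the $\varphi$-functions of exponential integration [17]. We do not analyze rounding errors here.

### C. Individual Coefficients and Evaluation Beyond the Region of Convergence

Selected entries of the tensors in [6] can be recovered without forming the others.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $k\ge3$ and let $u_1,\dots,u_k$ be unit vectors. Then $w_k^\top(u_1\otimes\dots\otimes u_k)$ can be computed to accuracy $\varepsilon$ with $2^k$ runs of the program of Theorem 2, taking $d=\chi=k$.*

*Proof.* The polarization identity gives

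$$
w_k^\top(u_1\otimes\dots\otimes u_k)=\frac{2}{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,E_k\Big(\sum_is_iu_i\Big).
$$

Replacing $E_k$ by $\widehat E_k$ changes the result by at most $2\varepsilon/k!\le\varepsilon$. ∎

The examples in [6] show that raising the degree does not enlarge the region where the Taylor series converges. Once high degrees are affordable, one can pass beyond that region by classical conformal summation. For its algorithmic use, see [21, Sec. 2.2].

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\|\xi\|\le\chi$, $0<\delta\le1$, $Q\ge1$ and $0<\varepsilon<1$. Suppose that $\sum_{k\ge2}E_k(\xi)s^k$ extends to a holomorphic function $\Phi(s)$, bounded by $Q$, on the complex $\delta$-neighborhood of $[0,1]$. Put*

$$
\kappa=2e^{2/\delta},\qquad d=\lceil\kappa\log(\kappa Q/\varepsilon)\rceil.
$$

*There are explicit weights $\mu_k\in[0,1]$, depending only on $\delta$ and $d$, such that the output of Theorem 2 satisfies*

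$$
\Big|\Phi(1)-\sum_{k=2}^d\mu_k\widehat E_k(\xi)\Big|\le2\varepsilon.
$$

*Proof.* Let $c=1-e^{-1-2/\delta}$ and $\phi(\zeta)=-\frac\delta2\log(1-c\zeta)$. For $|\zeta|\le1$,

$$
-\delta/2\le\operatorname{Re}\phi\le1+\delta/2,\qquad|\operatorname{Im}\phi|\le\pi\delta/4.
$$

Since $1/4+\pi^2/16<1$, the image lies in the $\delta$-neighborhood of $[0,1]$. The Taylor coefficients of $\Phi\circ\phi$ are therefore bounded by $Q$.

The point $\zeta_0=(1-e^{-2/\delta})/c$ satisfies $\phi(\zeta_0)=1$ and $1-\zeta_0\ge1/\kappa$. Truncating $\Phi\circ\phi$ at degree $d$ and evaluating at $\zeta_0$ thus incurs an error of at most $Q\kappa e^{-d/\kappa}\le\varepsilon$.

The truncated sum equals $\sum_{k=2}^d\mu_kE_k(\xi)$, where

$$
\mu_k=\sum_{j\le d}\zeta_0^j\,[\zeta^j]\phi(\zeta)^k.
$$

The coefficients of $\phi$ are nonnegative, so $0\le\mu_k\le\phi(\zeta_0)^k=1$. Now apply (13). ∎

Suppose the energy function $\mathcal E$ is real analytic near a compact set that is star-shaped about the origin. It then extends holomorphically to a complex neighborhood of that set. One pair $(\delta,Q)$ serves for every $\xi$ in the set, and $\Phi(1)=\mathcal E(\xi)$.

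## IV. Illustrative Examples

### A. A Scalar Example

Take $\dot x=-x-x^2$ and $y=\sqrt2\,x$, with no input. The future energy is $\mathcal E(x)=x-\log(1+x)$ for $x>-1$. Here $P=1$, $A_c=-1$ and $R=-(x+q)x^2$. With $\Pi$ replaced by the identity, (7) gives

$$
q_2(t)=-e^{-2t}\xi^2,\qquad x_2(t)=(e^{-2t}-e^{-t})\xi^2,\qquad q_3(0)=\xi^3.
$$

Formula (8) then returns the correct terms $-\xi^3/3$ and $\xi^4/4$. For $\xi>1$ the Taylor series diverges, but Corollary 2 applies with $\delta=1/(2\xi)$.

### B. A Reaction–Diffusion Example

Consider the open-loop future energy ($\eta=0$) of

$$
\dot x=\Delta_nx-(x_i^3)_{i=1}^n+Bu,\qquad y=Cx,
$$

where $\Delta_n=(n+1)^2\operatorname{tridiag}(1,-2,1)$ and $C$ is a row with $\|C\|\le1$.

The matrix $A_c=\Delta_n$ is symmetric with eigenvalues at most $-8$. We may therefore take $M=\theta=\nu=1$ and $\lambda=4$, and we have $\|P\|\le1/16$. Moreover,

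$$
R=-\sum_i(Px+q)_ix_i^3.
$$

The form $\sum_ia_ib_ic_id_i$ is bounded by $\|a\|\|b\|\|c\|\|d\|$, so $\rho$ can be chosen independently of $n$. Also $L=O(n)$.

States of bounded mean-square amplitude lie in a ball of radius $\chi=O(\sqrt n)$, for which $r=O(d\log n+\log(1/\varepsilon))$. For any fixed $d$ and $\varepsilon$, an evaluation therefore costs $O(n^2\log^2n)$ operations. Using the eigendecomposition of $\Delta_n$, the setup costs $O(n^3\log^2n)$. The corresponding bound in [6] is $O(n^{d+1})$.

## V. Lower Bounds from a High-Dimensional Model Family

Corollary 1 contains a factor $2^k$, and Theorem 2 contains a factor $1/\theta$. We now show that both reflect real obstacles. In this section the data are rational and time is measured in bit operations. The degree $d$ and the number of requested bits are given in unary.

### A. Model Derivation

Let the state be $(\zeta,\omega_0,\dots,\omega_m,\psi_1,\dots,\psi_k)$, where $\zeta$ is a vector and $k\ge1$. Writing $\psi_0=\omega_0$, consider

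$$
\begin{aligned}
\dot\zeta&=\Lambda\zeta,\qquad \dot\omega_0=-\delta\omega_0,\\
\dot\omega_i&=-\delta\omega_i+\tfrac\delta2\omega_{i-1}&&(1\le i\le m),\\
\dot\psi_j&=\Omega\,(\psi_{j-1}c_j^\top\zeta-\psi_j)&&(1\le j\le k),\\
y&=\omega_m+\psi_k.
\end{aligned} \tag{17}
$$

Here $\Lambda$ is Hurwitz and $\delta,\Omega>0$. The drift is quadratic, the output is linear, and $g=0$. Assumption 1 holds for the future energy with $A_c=A$.

By the triangular structure, $y(t)$ is a polynomial in the initial state with exponentially decaying coefficients. So $\frac12\int_0^\infty y^2dt$ is a polynomial solution of the HJB equation, and its homogeneous parts are the terms defined by (3).

Suppose that $\psi_1,\dots,\psi_k$ vanish initially. Scaling the initial state $\xi$ by $s$ then scales $\omega_m$ by $s$ and $\psi_k$ by $s^{k+1}$. Hence

$$
E_{k+2}(\xi)=\int_0^\infty\omega_m(t)\psi_k(t)\,dt. \tag{18}
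$$

### B. Hardness Results

We use three known results.

- Computing the permanent of a $0/1$ matrix is #P-hard [22].
- Subset Sum is NP-hard [23].
- Under the Strong Exponential Time Hypothesis (SETH), there is no $c>0$ for which Subset Sum with $k$ items and target $T$ can be solved in time $T^{1-c}\operatorname{poly}(k)$ [24].

**Theorem 3.** *Consider the future energy of systems with quadratic drift, Hurwitz $A$, one linear output and $g=0$.*

*(a) Computing a prescribed entry of $w_d$ to accuracy $(d!)^{-2}$ is #P-hard, even when $A=-I$.*

*(b) Computing $E_d(\xi)$ to accuracy $\varepsilon$ is NP-hard, even when valid constants in (4), with $M=1$, are part of the input. Under SETH, there is no $c\in(0,1)$ for which this can be done in time $\theta^{-(1-c)}$ times a polynomial in the input length.*

*Proof.* (a) In (17), take $\Lambda=-I_k$, $\delta=\Omega=1$ and $m=0$. Let the $c_j^\top$ be the rows of a $0/1$ matrix $Y$. When $\psi_1,\dots,\psi_k$ vanish initially, induction gives

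$$
\psi_j(t)=\omega_0(0)\,e^{-t}\frac{(1-e^{-t})^j}{j!}\prod_{i\le j}c_i^\top\zeta(0).
$$

Put $d=k+2$. By (18), the restriction of $E_d$ to these initial states is

$$
\frac{\omega_0^2}{d!}\prod_{j=1}^kc_j^\top\zeta.
$$

The monomial $\omega_0^2\zeta_1\cdots\zeta_k$ has coefficient $\operatorname{per}(Y)/d!$, and it occurs $d!/2$ times in $x^{\otimes d}$. The corresponding entry of $w_d$ is therefore $4\operatorname{per}(Y)/(d!)^2$. The stated accuracy determines the permanent.

(b) Take a Subset Sum instance with positive integers $a_1,\dots,a_{k-1}\le T$. Set $a_k=|2T-\sum_{j<k}a_j|$, and let $Z$ be the number of $s\in\{\pm1\}^k$ with $s^\top a=0$. Then $Z$ is twice the number of subsets with sum $T$.

Choose

$$
m=k+2,\qquad\delta=\frac1{2(k+2)},\qquad\Gamma=2^{1-k}\delta^m,\qquad\Omega=\frac{8k}{\Gamma}\Big(2+\frac1\delta\sum_ja_j\Big).
$$

Let $\Lambda$ be block diagonal with blocks $\begin{pmatrix}-\delta&-a_j\\a_j&-\delta\end{pmatrix}$. Start each block at $(1,0)$, and let $c_j$ select the first coordinate of block $j$. Start $\omega_0$ at $1$ and all remaining coordinates at $0$. Then

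$$
c_j^\top\zeta(t)=e^{-\delta t}\cos a_jt,\qquad\omega_m(t)=\frac{(\delta t/2)^m}{m!}e^{-\delta t}\in[0,1].
$$

We compare $\psi_j$ with

$$
p_j(t)=e^{-(j+1)\delta t}\prod_{i\le j}\cos a_it.
$$

Expanding the cosines into exponentials and using $(k+2)\delta=\frac12$ gives

$$
\int_0^\infty\omega_mp_k\,dt=\Gamma\sum_{s\in\{\pm1\}^k}\big(1-2\mathrm i\,s^\top a\big)^{-(m+1)}.
$$

Terms with $s^\top a=0$ equal $1$, and every other term has modulus at most $2^{-(k+3)}$. So the integral is within $\Gamma/8$ of $\Gamma Z$.

The differences $e_j=\psi_j-p_j$ satisfy $e_0=0$ and, for $j\ge1$,

$$
\dot e_j=-\Omega e_j+\Omega(c_j^\top\zeta)e_{j-1}-\dot p_j,\qquad e_j(0)=-1.
$$

We have $|c_j^\top\zeta|\le1$ and $\|\dot p_j\|_{L^1}\le1+\sum_ia_i/\delta$. Variation of constants gives

$$
\|e_j\|_{L^1}\le\|e_{j-1}\|_{L^1}+\frac1\Omega\Big(2+\frac1\delta\sum_ia_i\Big).
$$

Thus $\|e_k\|_{L^1}\le\Gamma/8$, and (18) yields

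$$
|E_{k+2}(\xi)-\Gamma Z|\le\Gamma/4.
$$

An approximation with $\varepsilon=\Gamma/8$ therefore determines $Z$. All data have length polynomial in $k$ and $\log T$.

It remains to verify (4). Take $\theta=\delta/(4(1+\max_ja_j))$. On $\Sigma$ we have $\operatorname{Re}t\ge\frac34|t|$ and $|\operatorname{Im}t|\le\theta|t|$. The matrix $A$ is block diagonal. The exponentials of its oscillator blocks, its $\omega$ block and its $\psi$ block have norms at most

$$
e^{-\delta\operatorname{Re}t+a_j|\operatorname{Im}t|},\qquad e^{-\delta\operatorname{Re}t+\delta|t|/2},\qquad e^{-\Omega\operatorname{Re}t},
$$

respectively. Each is at most $e^{-\delta|t|/4}$, so (4) holds with $M=1$ and $\lambda=\delta/4$. This proves NP-hardness.

Finally, $1/\theta=O(k^2T)$. An algorithm with the running time in (b) would solve Subset Sum in time $T^{1-c}\operatorname{poly}(k,\log T)$, which is $O(T^{1-c/2}\operatorname{poly}(k))$. By [24], SETH would fail. ∎

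Part (b) applies equally to the Taylor polynomial, since $E_d$ is the difference of two consecutive Taylor polynomials. On these instances $n$, $d$, $L$ and $r$ are polynomial in the input length, so (12) is $\theta^{-1}$ times a polynomial. The exponent of $1/\theta$ in our arithmetic count thus agrees with the conditional lower bound for bit operations.

## VI. Conclusion

For polynomial control-affine systems with a stabilizing Riccati solution, the degree-$d$ Taylor polynomials of both $\mathcal H_\infty$ energy functions can be evaluated to accuracy $\varepsilon$ without forming their coefficient tensors. The bound $O(dn^{d+1})$ of [6] is replaced by one that is polynomial in the dimension, the degree and the number of accurate digits, and linear in $1/\theta$. The key fact is that the Hamiltonian trajectories are analytic in a fixed sector of complex time, so one geometric mesh resolves all Taylor degrees.

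The gain is largest for diffusion-dominated models, where $\theta$ need not shrink under spatial refinement. For lightly damped oscillatory models $\theta$ is small, and Theorem 3 shows that the resulting cost is conditionally unavoidable in the worst case when the degree is part of the input. At low degree, the method of [6] may remain faster for such models. A stable floating-point implementation, and an extension to the balancing transformations of [7], are left open.
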